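\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Qh}{\widehat{\bar Q}}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pb}{\bar P}
\DeclareMathOperator{\Var}{Var}

\title{Post-Contextual-Bandit Inference Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Contextual Adaptive Doubly Robust (CADR) estimator of Bibaut, Chambaz, Dimakopoulou, Kallus and van der Laan gives confidence intervals for the value of a policy from contextual bandit data. The original proof of its asymptotic normality controls the absolute error of a conditional variance estimator, using a maximal inequality for martingale empirical processes. We give a short proof that controls the relative error instead. It uses brackets of a single size at each round, a Chernoff bound, and the martingale central limit theorem. It also allows exploration to decay faster. If the logging policies have entropy exponent $p$ and the outcome model settles at rate $t^{-\beta}$, an exploration rate $t^{-\alpha}$ suffices whenever $\alpha<\min\{\beta,2/(4+3p)\}$. Examples show that this threshold is sharp for every $\beta$ and $p$.
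\end{abstract}

\section{Introduction}

A contextual bandit changes its policy as it learns. The terms of a doubly robust estimator computed from its data therefore have random, drifting conditional variances, and their average need not be asymptotically normal. The CADR estimator of \citet{cadr} divides each term by an estimate of its conditional standard deviation. The main guarantee of that paper, its Corollary~1, is that the resulting statistic is asymptotically standard normal.

The difficulty is that the variance estimate evaluates the current policy on the very observations from which that policy was learned. One needs a law of large numbers that is uniform over a policy class, for summands that grow as exploration decays.

In this paper we show that this law of large numbers is elementary when stated for ratios. As a function of the current propensity $v$, each summand has the form $b/v+c+dv$. When the coefficients are nonnegative, changing $v$ by a factor $1+\eta$ changes the summand by at most that factor, however small $v$ is. Sums of nonnegative variables also concentrate multiplicatively. These two facts let the bracketing proof of the Glivenko--Cantelli theorem replace the maximal inequality.

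\subsection{Problem Statement and Notation}\label{sec:setup}

\paragraph{The data.}
We observe $O(t)=(X(t),A(t),Y(t))$ for $t=1,2,\dots$, and write $\F_t$ for the $\sigma$-field generated by the first $t$ observations. An object indexed by $t$ is \emph{predictable} if it is $\F_{t-1}$-measurable. Given $\F_{t-1}$, the context $X(t)$ has a fixed law $Q_{0,X}$, the action $A(t)$ is drawn from a known predictable policy $g_t(\cdot\mid X(t))>0$, and the outcome $Y(t)$ has a fixed conditional law $Q_{0,Y}(\cdot\mid A(t),X(t))$ with mean $\bar Q_0(A(t),X(t))$. The context and action spaces are arbitrary.

\paragraph{Integration operator notation.}
We take all densities with respect to a fixed reference policy $g^\rf$. Thus our $g$ is the ratio $g/g^\rf$ of \citet{cadr}; this changes none of the estimators. Let $P$ be the law of $o=(x,a,y)$ under $g^\rf$. The expression $Ph$ integrates over $o$ only, even when $h$ depends on the data. For predictable $h_t$,
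\begin{equation}\label{eq:is}
E[h_t(O(t))\mid\F_{t-1}]=P(g_th_t).
\end{equation}

\paragraph{The target parameter and its score.}
For a given, possibly signed, function $g^*(a\mid x)$, the target is $\Psi_0:=P(g^*y)$. This includes policy values and treatment effects. The doubly robust score associated with an outcome model $\bar Q$ is
\[
D'(g,\bar Q):=\frac{r}{g}+m,\qquad r:=g^*\cdot(y-\bar Q),\qquad m(x):=\int g^*(a\mid x)\bar Q(a,x)\,g^\rf(da\mid x).
\]
Since $P(gm)=Pm=P(g^*\bar Q)$, every policy $g>0$ and every bounded $\bar Q$ satisfy
\begin{equation}\label{eq:unbiased}
P\big(gD'(g,\bar Q)\big)=\Psi_0.
\end{equation}
At round $t$ we use an $\F_{t-1}$-measurable outcome model $\Qh_{t-1}$, and denote the corresponding $r,m$ by $r_t,m_t$.

\paragraph{Boundedness.}
Throughout, the outcomes, the outcome models and $g^*$ are bounded by a constant, and hence so are $r_t$ and $m_t$. \citet{cadr} do not list these bounds among their numbered assumptions, but use them in the proofs of their Theorem~1 and Lemma~2. The letter $C$ denotes a deterministic constant that may change from line to line. It never depends on the round or on the tolerance $\eta$ used in the proofs. Constants in almost sure rates may be random.

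\subsection{Related Literature and Challenges for a Short Proof}

\paragraph{Stabilized estimators.}
Weighting by inverse conditional standard deviations is due to \citet{luedtke}, and was developed for non-contextual bandits by \citet{hadad}. \citet{zhan} treat contextual bandits with other weights, under a stability condition on the propensities. \citet{whitehouse} allow much faster decay of exploration, for a different estimator and target. \citet{review} survey the area.

\paragraph{Conditional variance estimation.}
The closest work is \citet{cadr}. We keep their estimator, their martingale representation, and their separation of sampling error from the drift of the outcome model. They split the sampling error into five terms. Three are bounded through sequential bracketing entropy and the maximal inequality of \citet{iswerm}, a result of the type proved by chaining with adaptive truncation \citep{ossiander}. \citet{zenati} follow this decomposition for kernel treatment effects, with the same exploration exponent. \citet{leiner} analyze a similar variance estimator for functionals of M-estimands, also through a maximal inequality. They assume importance weights of order $T^{1/8}$ and, like \citet{girard}, a sup-norm entropy bound with exponent $p<2$ on the logarithms of the policies. It is known that variance ratios are all that the central limit theorem needs; see, for example, condition (2d) of \citet{leiner}. Our observation is that these ratios can be controlled directly from $L_2$ brackets of one size, with no loss in the exploration rate.

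\paragraph{The tools we use.}
The bracketing sandwich goes back to \citet{blum} and \citet{dehardt}. Uniform laws in ratio form are classical for independent data \citep[e.g.,][]{pollard}. Our Chernoff bound is a version of the inequalities of \citet{freedman}, and we include its proof.

\subsection{Contributions}

We prove the asymptotic normality of CADR (Corollary~\ref{cor:main}) on a range of exploration rates that contains the whole range covered by the original proof. Appendices~\ref{app:clt} and~\ref{app:var} contain the entire argument. The only substantial result quoted is the martingale central limit theorem, which the original proof also uses.

Two supplements complete the comparison with \citet{cadr}; neither is used in the main proof. Section~\ref{sec:sharp} shows that our range is sharp, so that the original corollary is false in the endpoint cases that we exclude. Appendix~\ref{app:abs} recovers the original intermediate result on absolute error.

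\section{Analysis of the Generic Contextual Stabilized Estimator}

\subsection{The Estimator}

Let $D_t:=D'(g_t,\Qh_{t-1})(O(t))$ and $\sigma_{0,t}^2:=\Var(D_t\mid\F_{t-1})$. Given predictable $\widehat\sigma_t>0$, set
\[
\Gamma_T:=\Big(\frac1T\sum_{t=1}^T\widehat\sigma_t^{-1}\Big)^{-1},\qquad
\widehat\Psi_T:=\frac{\Gamma_T}{T}\sum_{t=1}^T\widehat\sigma_t^{-1}D_t.
\]
The statistic of interest is
\begin{equation}\label{eq:stat}
S_T:=\Gamma_T^{-1}\sqrt T\,(\widehat\Psi_T-\Psi_0)=\frac1{\sqrt T}\sum_{t=1}^T\frac{D_t-\Psi_0}{\widehat\sigma_t}.
\end{equation}

\subsection{Asymptotic Normality Guarantees}

\begin{assumption}[Nondegeneracy]\label{a:nondeg}
The variance of $D'(g,\bar Q_0)$ under the logging policy $g$ is at least some $\underline\sigma^2>0$, for every $g$.
\end{assumption}

This is Assumption~1 of \citet{cadr}.

\begin{theorem}\label{thm:clt}
Under Assumption~\ref{a:nondeg}, $\sigma_{0,t}\ge\underline\sigma$ for all $t$. Suppose in addition that, almost surely, $\|g^*/g_t\|_\infty$ is finite for all $t$ and is $o(\sqrt t)$, and $\sigma_{0,t}^2/\widehat\sigma_t^2\to\kappa$ for a constant $\kappa>0$. Then $S_T\xrightarrow{d}\mathcal N(0,\kappa)$.
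\end{theorem}

\begin{remark}
Theorem~1 of \citet{cadr} assumes $\widehat\sigma_t-\sigma_{0,t}\to0$, which gives $\kappa=1$. It is stated for $g_t\gtrsim t^{-1/2}$, but its proof needs the importance weights to be $o(\sqrt t)$. Proposition~\ref{prop:half} shows that this correction is necessary.
\end{remark}

\section{Analysis of the Conditional Variance Estimator and CADR}

\paragraph{Representation via importance sampling.}
For a sequence $h=(h_s)$ of functions of $o$ and for $t\ge2$, write
\[
\Ph_th:=\frac1{t-1}\sum_{s<t}\frac{h_s}{g_s}(O(s)),\qquad \Pb_th:=\frac1{t-1}\sum_{s<t}Ph_s.
\]
For a number $v>0$ define functions of $o$ by $f_{i,s}(v):=v\,(r_s/v+m_s)^i$, that is,
\begin{equation}\label{eq:f}
f_{1,s}(v)=r_s+m_sv,\qquad f_{2,s}(v)=\frac{r_s^2}{v}+2r_sm_s+m_s^2v.
\end{equation}
We write $f_i(g)$ for the sequence obtained by substituting $v=g(a\mid x)$. The variance estimator in Algorithm~1 of \citet{cadr} is
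\[
\widehat V_t:=\Ph_tf_2(g_t)-\big(\Ph_tf_1(g_t)\big)^2.
\]
CADR is the estimator $\widehat\Psi_T$ with $\widehat\sigma_t:=\widehat V_t^{1/2}$. If $t=1$ or $\widehat V_t\le0$ we set $\widehat\sigma_t:=1$; any positive predictable value would do.

\paragraph{Consistency guarantee.}
The first two conditions below are Assumptions~4 and~5 of \citet{cadr}. The third takes the place of their Assumption~6. An \emph{$\epsilon$-bracket} $[\ell,u]$ is the set of functions lying pointwise between $\ell$ and $u$, where $P(u-\ell)^2\le\epsilon^2$.

\begin{assumption}[Convergence of the outcome model]\label{a:outcome}
For some $\beta>0$ and some fixed $\bar Q_1$, almost surely $P|g^*\cdot(\Qh_t-\bar Q_1)|=O(t^{-\beta})$.
\end{assumption}

\begin{assumption}[Entropy of the logging policies]\label{a:entropy}
Almost surely, every $g_t$ belongs to a fixed class $\G$ of policies bounded by a constant $G$. For some $p>0$ and all $\epsilon\in(0,1]$, the class $\G$ is covered by at most $\exp(C\epsilon^{-p})$ $\epsilon$-brackets.
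\end{assumption}

\begin{assumption}[Exploration rate]\label{a:explore}
Almost surely $\inf_{a,x}g_t(a\mid x)\gtrsim t^{-\alpha}$, where
\[
0\le\alpha<\alpha^*(\beta,p):=\min\Big\{\beta,\ \frac{2}{4+3p}\Big\}.
\]
\end{assumption}

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{a:outcome}--\ref{a:explore}, $\widehat V_t-\sigma_{0,t}^2=o(1+\sigma_{0,t}^2)$ almost surely.
\end{theorem}

\paragraph{CADR asymptotics.}
Since $\sigma_{0,t}\ge\underline\sigma$, Theorem~\ref{thm:var} gives $\sigma_{0,t}^2/\widehat\sigma_t^2\to1$ almost surely. Since $\alpha<1/2$, Theorem~\ref{thm:clt} then yields the main result.

\begin{corollary}[Asymptotic normality of CADR]\label{cor:main}
Under Assumptions~\ref{a:nondeg}--\ref{a:explore}, the CADR estimator satisfies
\[
\Gamma_T^{-1}\sqrt T\,(\widehat\Psi_T-\Psi_0)\xrightarrow{d}\mathcal N(0,1).
\]
Hence, with $\zeta_q$ the standard normal $q$-quantile, the interval $[\widehat\Psi_T\pm\zeta_{1-\gamma/2}\Gamma_T/\sqrt T]$ contains $\Psi_0$ with probability tending to $1-\gamma$.
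\end{corollary}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The exponent of \citet{cadr} is
\[
\alpha(\beta,p):=\min\Big\{\beta,\ \frac1{3+p},\ \frac1{1+2p}\Big\}.
\]
The number $(4+3p)/2$ is the average of $3+p$ and $1+2p$, so $\alpha(\beta,p)\le\alpha^*(\beta,p)$. Corollary~\ref{cor:main} therefore covers every $\alpha<\alpha(\beta,p)$, which is the inequality used in the proofs of their Lemma~3 and Theorem~2.

Their Assumption~6, as printed, also allows $\alpha=\alpha(\beta,p)$. Corollary~\ref{cor:main} covers this endpoint too, unless $\alpha(\beta,p)=\beta$ or $p=2$. In those two cases $\alpha(\beta,p)=\alpha^*(\beta,p)$, and the printed corollary is false by Proposition~\ref{prop:sharp}.
\end{remark}

Inference does not require the absolute error of $\widehat V_t$ to vanish. For completeness, Appendix~\ref{app:abs} shows that it does vanish on the original range. This is Theorem~2 of \citet{cadr}, with the strict inequality used in its proof.

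\begin{proposition}\label{prop:abs}
If Assumptions~\ref{a:outcome}--\ref{a:explore} hold with $\alpha<\alpha(\beta,p)$, then $\widehat V_t-\sigma_{0,t}^2\to0$ almost surely.
\end{proposition}

\section{Sharpness of the Exploration Conditions}\label{sec:sharp}

Neither of our exploration conditions can be extended to its endpoint. The examples, given in Appendix~\ref{app:sharp}, have two arms and outcomes $\pm1$.

\begin{proposition}\label{prop:sharp}
For all $\beta,p>0$ there are an experiment and outcome models satisfying Assumptions~\ref{a:nondeg}--\ref{a:entropy}, with $\inf g_t\gtrsim t^{-\alpha^*(\beta,p)}$, for which the CADR statistic converges in distribution to $\mathcal N(0,\kappa)$ with $\kappa>1$.
\end{proposition}

\begin{proposition}\label{prop:half}
There are an experiment, outcome models and weights satisfying Assumption~\ref{a:nondeg}, $\inf g_t\gtrsim t^{-1/2}$ and $\widehat\sigma_t-\sigma_{0,t}\to0$, for which $S_T$ does not converge in distribution to $\mathcal N(0,1)$.
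\end{proposition}

\section{Conclusions}

The validity of CADR comes down to one comparison. At exploration level $\delta$, brackets of size about $\delta^{3/2}$ determine the conditional variance up to a small relative error. The logarithm of their number is of order at most $\delta^{-3p/2}$, while the Chernoff exponent for each is of order $t\delta^2$. The second quantity dominates the first exactly when $\alpha<2/(4+3p)$. The remaining condition, $\alpha<\beta$, makes the drift of the outcome model negligible.

\section{Limitations}

Like the original analysis, ours is asymptotic and uses bounded outcomes and known propensities. The threshold is sharp in the worst case under the stated assumptions; particular algorithms, or other estimators, may tolerate less exploration. Proposition~\ref{prop:abs} makes no claim about absolute error at $\alpha=\alpha(\beta,p)$.

\begin{thebibliography}{99}
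\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\appendix

\section{Proof of the asymptotic normality of the stabilized estimator}\label{app:clt}

We use the martingale central limit theorem in the following form \citep[Corollary~3.1]{hall}. Let $(Z_t)$ be square-integrable martingale differences and $\kappa>0$ a constant. If
\[
\frac1T\sum_{t\le T}E[Z_t^2\mid\F_{t-1}]\xrightarrow{p}\kappa
\qquad\text{and}\qquad
\frac1T\sum_{t\le T}E\big[Z_t^2\Ind\{|Z_t|>\epsilon\sqrt T\}\mid\F_{t-1}\big]\xrightarrow{p}0
\]
for all $\epsilon>0$, then $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{d}\mathcal N(0,\kappa)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Under a fixed logging policy $g$, the law of total variance gives, for $D'=D'(g,\bar Q)$,
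\[
\Var D'\ge E\Var(D'\mid X,A)+\Var E[D'\mid X].
\]
The right side does not depend on $\bar Q$, and equality holds for $\bar Q=\bar Q_0$. Hence $\sigma_{0,t}\ge\underline\sigma$.

Put $w_t:=\min\{\sigma_{0,t}/\widehat\sigma_t,\ 2\sqrt\kappa\}$ and $Z_t:=w_t(D_t-\Psi_0)/\sigma_{0,t}$. By \eqref{eq:is} and \eqref{eq:unbiased}, the $Z_t$ are martingale differences. Their conditional variances $w_t^2$ are bounded and tend to $\kappa$ almost surely. Moreover, $|Z_t|$ is at most the predictable quantity $C(1+\|g^*/g_t\|_\infty)$, whose maximum over $t\le T$ is $o(\sqrt T)$. So the Lindeberg sum is almost surely zero for large $T$, and $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{d}\mathcal N(0,\kappa)$. Almost surely $Z_t=(D_t-\Psi_0)/\widehat\sigma_t$ for all but finitely many $t$, so by \eqref{eq:stat} $S_T$ has the same limit.
\end{proof}

\section{Relative error of the conditional variance estimator}\label{app:var}

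\subsection{A multiplicative Chernoff bound}

\begin{lemma}\label{lem:chernoff}
Let $\xi_1,\dots,\xi_n\in[0,B]$ be adapted. Put $U:=\sum_s\xi_s$ and $M:=\sum_s\mu_s$, where $\mu_s:=E[\xi_s\mid\F_{s-1}]$. For $0<\eta\le1$,
\[
\Pr\big(|U-M|>\eta(M+n)\big)\le2e^{-\eta^2n/B}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\pm\eta/B$. Since $e^z\le1+z+z^2$ for $|z|\le1$ and $\xi_s^2\le B\xi_s$, we have $E[e^{\lambda\xi_s}\mid\F_{s-1}]\le\exp(\lambda\mu_s+\eta^2\mu_s/B)$. Thus $E\exp(\lambda(U-M)-\eta^2M/B)\le1$. Apply Markov's inequality for each sign.
\end{proof}

\subsection{A law of large numbers in ratio form}

\begin{lemma}\label{lem:ratio}
Suppose that Assumption~\ref{a:entropy} holds and that almost surely $\inf g_t\gtrsim t^{-\alpha}$, with $0\le\alpha<2/(4+3p)$. Let $f_s(v)=b_s/v+c_s+d_sv$, where $b_s,c_s,d_s$ are uniformly bounded predictable functions of $o$ and $b_s\ge0$. Then, almost surely,
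\[
\Ph_tf(g_t)-\Pb_tf(g_t)=o\big(1+|\Pb_tf(g_t)|\big).
\]
\end{lemma}

\begin{proof}
For a large constant $K$, write $f_s(v)$ as the difference of $f_s(v)+K(1+v)$ and $K(1+v)$. Since $PK(1+g_t)=2K$, it suffices to treat each of these. So we may assume $c_s\ge1$ and $d_s\ge0$.

Write $\delta:=t^{-\alpha}$. After increasing $\alpha$ slightly, almost surely $g_1,\dots,g_t\ge\delta$ for all large $t$. For $v,w\in[\delta,G]$,
\begin{equation}\label{eq:mult}
1\le f_s(v)\le C/\delta,\qquad f_s(v)\le\max\{v/w,\,w/v\}\,f_s(w),
\end{equation}
because the last inequality holds for each of the three terms of $f_s$.

\emph{Brackets.} Fix $\eta\in(0,1/2)$. For each $t$, take a deterministic cover of $\G$ by $(\eta\delta)^{3/2}$-brackets as in Assumption~\ref{a:entropy}, and clip their endpoints to $[\delta,G]$. The clipped brackets are no wider, and they cover every $g\in\G$ with $g\ge\delta$. For such a bracket $[\ell,u]$, let $f_s^-$ and $f_s^+$ be the pointwise minimum and maximum of $f_s(v)$ over $\ell\le v\le u$. Both are predictable.

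Where $u-\ell\le\eta\delta$, we have $u/\ell\le1+\eta$, so $f_s^+\le(1+\eta)f_s^-$ by \eqref{eq:mult}. By Chebyshev's inequality, the remaining set has $P$-measure at most $(\eta\delta)^3/(\eta\delta)^2=\eta\delta$, and on it $f_s^+\le C/\delta$. As $f_s^-\ge1$, we obtain
\begin{equation}\label{eq:width}
Pf_s^+\le(1+C\eta)\,Pf_s^-.
\end{equation}

\emph{Union bound.} For each bracket and each sign, apply Lemma~\ref{lem:chernoff} to the variables $\xi_s=(f_s^\pm/\max\{g_s,\delta\})(O(s))$, $s<t$, with $B=C\delta^{-2}$. The total failure probability is at most
\[
4\exp\big(C(\eta\delta)^{-3p/2}-\eta^2\delta^2(t-1)/C\big).
\]
This is summable in $t$, because $3p\alpha/2<1-2\alpha$. When $g_s\ge\delta$, the conditional mean of $\xi_s$ is $Pf_s^\pm\ge1$, by \eqref{eq:is}. By the Borel--Cantelli lemma, almost surely for all large $t$, every bracket satisfies
\begin{equation}\label{eq:ends}
|\Ph_tf^\pm-\Pb_tf^\pm|\le2\eta\,\Pb_tf^\pm.
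\end{equation}

\emph{Sandwich.} For such $t$, choose a bracket containing $g_t$. Then $f_s^-\le f_s(g_t)\le f_s^+$ for all $s<t$, and \eqref{eq:width} and \eqref{eq:ends} give
\[
\frac{1-2\eta}{1+C\eta}\le\frac{\Ph_tf^-}{\Pb_tf^+}\le\frac{\Ph_tf(g_t)}{\Pb_tf(g_t)}\le\frac{\Ph_tf^+}{\Pb_tf^-}\le(1+2\eta)(1+C\eta).
\]
Let $\eta\to0$ along a sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
By \eqref{eq:is} and \eqref{eq:unbiased}, $\Pb_tf_1(g_t)=\Psi_0$ and $Pf_{2,t}(g_t)=\sigma_{0,t}^2+\Psi_0^2$. Both $P|r_s-r_t|$ and $P|m_s-m_t|$ are at most $P|g^*\cdot(\Qh_{s-1}-\Qh_{t-1})|$. By Assumption~\ref{a:outcome}, this is almost surely $O(s^{-\beta})$, uniformly in $t\ge s$. Since $r_s$ and $m_s$ are bounded, \eqref{eq:f} gives
\[
|Pf_{2,s}(g_t)-Pf_{2,t}(g_t)|=O(t^\alpha s^{-\beta}).
\]
Decreasing $\beta$ if necessary, we may assume $\alpha<\beta<1$. The average of this bound over $s<t$ is then $O(t^{\alpha-\beta})$, so
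\begin{equation}\label{eq:drift}
\Pb_tf_2(g_t)=\sigma_{0,t}^2+\Psi_0^2+o(1).
\end{equation}
By \eqref{eq:f}, Lemma~\ref{lem:ratio} applies to $f_1$ and $f_2$. Hence, almost surely,
\[
\Ph_tf_1(g_t)\to\Psi_0,\qquad \Ph_tf_2(g_t)=\sigma_{0,t}^2+\Psi_0^2+o(1+\sigma_{0,t}^2).
\]
Substitute these in the definition of $\widehat V_t$.
\end{proof}

This completes the proof of Corollary~\ref{cor:main}. The remaining appendices prove the supplementary results.

\section{Examples at the endpoints}\label{app:sharp}

In all three examples $X$ is uniform on $[0,1)$, the arms are $0$ and $1$, and $Y$ is an independent fair sign. The reference policy is uniform and the target policy always plays arm~$1$. Thus $\bar Q_0=0$, $\Psi_0=0$, and Assumption~\ref{a:nondeg} holds with $\underline\sigma=1$. Write $\pi_t(x)$ for the probability of arm~$1$ at round $t$, and $\delta_t:=t^{-\alpha}$. If $\Qh_{s-1}(a,x)=q_s(x)$, then
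\begin{equation}\label{eq:ex}
Pf_{2,s}(g_t)=\int_0^1\Big(\frac{1+q_s^2}{\pi_t}-q_s^2\Big)\,dx.
\end{equation}
An $\epsilon$-bracket for $\pi_t$ in $L_2[0,1)$ gives a $2\epsilon$-bracket for $g_t$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\alpha=\alpha^*(\beta,p)<1/2$. By Theorem~\ref{thm:clt}, it suffices to arrange that $\sigma_{0,t}^2/\widehat V_t\to\kappa>1$ almost surely.

\emph{Case $\alpha=\beta$.} Regard $[0,1)$ as a circle and lay arcs $B_t$ of length $\delta_t$ end to end around it. Let $\pi_t=\delta_t/2$ on $B_t$ and $\pi_t=1/2$ elsewhere, and let $q_t=\Ind_{B_t}$. Assumption~\ref{a:outcome} holds with $\bar Q_1=0$. Discretizing the two endpoints of the arc and the value on it gives bracketing numbers polynomial in $1/\epsilon$. So Assumption~\ref{a:entropy} holds with every positive exponent, and Lemma~\ref{lem:ratio} applies. For $s\le t$, \eqref{eq:ex} gives
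\[
Pf_{2,s}(g_t)=4+2|B_s\cap B_t|/\delta_t+O(\delta_s).
\]
Taking $s=t$ shows $\sigma_{0,t}^2\to6$. Each point lies in at most $1+\sum_{s<t}\delta_s=o(t)$ of the earlier arcs, so $\Pb_tf_2(g_t)\to4$. By Lemma~\ref{lem:ratio}, $\widehat V_t\to4$, and $\kappa=3/2$.

\emph{Case $\alpha=2/(4+3p)$.} Take $q_t=0$, so that Assumption~\ref{a:outcome} holds. Let $\pi_t^0=\delta_t/2$ on $R_t:=[0,\delta_t)$ and $\pi_t^0=1/2$ elsewhere. Divide $R_t$ into $2k_t$ equal cells, where $k_t:=\lceil2t^{1-2\alpha}\rceil$. Call a past context $X(s)$ \emph{marked} if $A(s)=1$. Obtain $\pi_t$ by halving $\pi_t^0$ on the $k_t$ cells with the fewest marked contexts, breaking ties from the left. Then $\sigma_{0,t}^2=\int1/\pi_t=5-2\delta_t\to5$.

Let $N_t$ count the marked contexts in $R_t$ before round $t$. Since $R_t\subseteq R_s$, round $s$ contributes with conditional probability at most $\delta_s\delta_t/2$. These bounds sum to at most $t^{1-2\alpha}$, so $Ee^{N_t}\le\exp((e-1)t^{1-2\alpha})$. By Markov's inequality and Borel--Cantelli, almost surely $N_t\le k_t$ for large $t$. The selected cells then contain no marked context, and
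\[
\Ph_tf_2(g_t)=\frac1{t-1}\sum_{s<t}\frac{A(s)}{\pi_s(X(s))\,\pi_t^0(X(s))}.
\]
These summands are at most $8t^{2\alpha}$ and have conditional mean $\int1/\pi_t^0=4-2\delta_t$. By Lemma~\ref{lem:chernoff} and Borel--Cantelli, their average tends to $4$. Also $\Ph_tf_1(g_t)\to0$ by the martingale strong law, since it is the average of the martingale differences $D_s$, whose variances are at most $5$. Hence $\kappa=5/4$.

It remains to check Assumption~\ref{a:entropy}. Let $\Pi_t$ be the set of the at most $4^{k_t}$ possible values of $\pi_t$. We cover $\bigcup_t\Pi_t$ by $\epsilon$-brackets. All rounds with $\delta_t\le\epsilon^2$ share one bracket, as their policies agree outside $[0,\epsilon^2)$. There are at most $\epsilon^{-2/\alpha}$ other rounds. If $\delta_t^{3/2}\le\epsilon$, then $\Pi_t$ lies in one bracket. Otherwise $t^{1-2\alpha}=\delta_t^{-3p/2}<\epsilon^{-p}$, and we use one bracket for each of the at most $\exp(C\epsilon^{-p})$ members of $\Pi_t$. The logarithm of the total is $O(\epsilon^{-p})$.
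\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Take $\alpha=1/2$, $q_t=0$, $\pi_t=\pi_t^0$ as above, and $\widehat\sigma_t=2$. The $D_t$ are independent and symmetric, with
\[
|D_t|\le2\sqrt t,\qquad ED_t^2=4-2\delta_t,\qquad ED_t^4=8t+O(1).
\]
So $\widehat\sigma_t-\sigma_{0,t}\to0$, and $S_T=\sum_{t\le T}D_t/(2\sqrt T)$ satisfies $ES_T^4\to3+1/4$. Its summands are bounded by $1$ and have total variance at most $1$, so $Ee^{\pm S_T}\le e$. Thus $S_T^4$ is uniformly integrable, and convergence to $\mathcal N(0,1)$ would force $ES_T^4\to3$.
\end{proof}

\section{Absolute error of the conditional variance estimator}\label{app:abs}

Absolute error calls for brackets of several sizes, but positivity again removes the need for truncation. We use the lower-tail bound of \citet{maurer} in martingale form. If $\xi_s\ge0$ are adapted, with conditional means $\mu_s$ and conditional second moments at most a constant $V$, then
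\begin{equation}\label{eq:lower}
\Pr\Big(\frac1n\sum_{s\le n}(\mu_s-\xi_s)>\sqrt{2Vz/n}\Big)\le e^{-z}\qquad(z>0).
\end{equation}
Indeed, $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $E[e^{\lambda(\mu_s-\xi_s)}\mid\F_{s-1}]\le e^{\lambda^2V/2}$ for $\lambda>0$. Markov's inequality with $\lambda=\sqrt{2z/(nV)}$ then gives \eqref{eq:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
By \eqref{eq:drift} and $\Ph_tf_1(g_t)\to\Psi_0$, it suffices to show $(\Ph_t-\Pb_t)f_2(g_t)\to0$. Increase $\alpha$ slightly and put $\delta=t^{-\alpha}$, as in Lemma~\ref{lem:ratio}. On $[\delta,G]$, the map $v\mapsto f_{2,s}(v)$ is $C\delta^{-2}$-Lipschitz and takes values in $[0,K/\delta]$ for a constant $K$. The same is true of $K/\delta-f_{2,s}$. Let $f$ be either of these two sequences. We show that, almost surely,
\begin{equation}\label{eq:onesided}
\limsup_{t\to\infty}\,(\Pb_t-\Ph_t)f(g_t)\le0.
\end{equation}
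This suffices because $(\Ph_t1-1)/\delta\to0$. The latter follows from Lemma~\ref{lem:chernoff} with $\xi_s=(1/\max\{g_s,\delta\})(O(s))$ and tolerance $\eta\delta$, whose failure probability $2e^{-\eta^2\delta^3(t-1)}$ is summable since $\alpha<1/3$.

Fix $\eta\in(0,1)$. Let $\epsilon_j=2^{-j}\delta$, and let $J=O(\log t)$ be the first index with $\epsilon_J\le\eta\delta^2$. For each $j\le J$, fix a cover by $\epsilon_j$-brackets clipped to $[\delta,G]$. For $g\in\G$ with $g\ge\delta$, choose a bracket containing $g$ at each level. Let $f_s^{(j)}$ be the pointwise minimum of $f_s$ over the intersection of the chosen brackets of levels $0,\dots,j$, and let $f_s^{(-1)}=0$.

The increments $h_s^{(j)}:=f_s^{(j)}-f_s^{(j-1)}$ are predictable and nonnegative. They satisfy $P(h_s^{(j)})^2\le C\delta^{-4}\epsilon_j^2$, by the Lipschitz bound for $j\ge1$ and by $f_s\le K/\delta$ for $j=0$. As $g$ varies, $h^{(j)}$ ranges over at most $\prod_{i\le j}\exp(C\epsilon_i^{-p})\le\exp(C_1\epsilon_j^{-p})$ sequences, for a constant $C_1$. Apply \eqref{eq:lower} to each of them, with
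\[
\xi_s=\frac{h_s^{(j)}}{\max\{g_s,\delta\}}(O(s)),\qquad V=C\delta^{-5}\epsilon_j^2,\qquad z=(C_1+1)\epsilon_j^{-p}.
\]
The total failure probability is at most $(J+1)\exp(-\delta^{-p})$, which is summable in $t$. The remainder $f_s(g)-f_s^{(J)}$ is nonnegative and has $P$-mean at most $C\delta^{-2}\epsilon_J\le C\eta$. So, almost surely for large $t$,
\[
(\Pb_t-\Ph_t)f(g_t)\le C\eta+Ct^{-1/2}\delta^{-5/2}\sum_{j=0}^J\epsilon_j^{1-p/2}.
\]
The largest term of the sum is its first or its last. The second term on the right is therefore
\[
O\Big(t^{-1/2}\log t\cdot\max\big\{\delta^{-(3+p)/2},\ \delta^{-(1+2p)/2}\big\}\Big),
\]
which tends to $0$ because $\alpha<\alpha(\beta,p)$. Letting $\eta\to0$ along a sequence proves \eqref{eq:onesided}.
\end{proof}

\end{document}
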